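# The Probabilistic Minimum Spanning Tree: Inapproximability and an Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertsimas proved that the probabilistic minimum spanning tree (PMST) problem is NP-complete when edges have unit cost and nodes are present independently with a common probability $p$. We strengthen this theorem to inapproximability. For every fixed rational $p\in(0,1)$, the same restricted problem is NP-hard to approximate within $1+\beta(1-p)$, where $\beta>0$ is an absolute constant. If $p$ is small enough, it is NP-hard to approximate within $1.199$. The order $1-p$ is best possible unless P = NP.

We then relate the difficulty to the expected number $\lambda$ of present nodes. For arbitrary nonnegative costs and independent presence probabilities, we compute a $(1+\varepsilon)$-approximation in time $n^{O((1+\lambda)/\varepsilon)}$, up to a factor polynomial in the input length. Under the Satisfiability Hypothesis, neither $\lambda$ nor $1/\varepsilon$ in this exponent can be replaced by a smaller power. Unless FPT = W[1], there is no efficient approximation scheme even for fixed $\lambda$. Both lower bounds in $\varepsilon$ extend to minimum routing cost spanning trees.

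**Key words:** Probabilistic minimum spanning tree, hardness of approximation, approximation schemes, network design.

## 1 Introduction

A minimum spanning tree (MST) can be found by the greedy algorithm. The situation changes when the tree has to be chosen before it is known which nodes must be connected. In the probabilistic minimum spanning tree (PMST) problem of Bertsimas [1], we are given a connected graph $G=(V,E)$ with $n$ nodes and costs $c(e)\ge0$. We choose a spanning tree $T$, after which a random set $S\subseteq V$ is revealed. We pay the length $L_T(S)$ of the smallest subtree of $T$ containing $S$, and the objective is to minimize $E[L_T]$. Throughout this paper node $i$ is present with probability $p_i$, independently of the others, and all data are rational.

The main theorem of [1] states that the problem is NP-complete even if $c(e)=1$ and $p_i=p$ for all edges and nodes. This case is called the restricted PMST (RPMST) problem. The theorem leaves open whether the optimum can be approximated arbitrarily well. There is a reason to hope that it can. As $p\to0$ on a fixed graph, the problem turns into the network design problem on a tree, also called the minimum routing cost spanning tree problem. That problem is NP-complete (Johnson, Lenstra and Rinnooy Kan [12]), but it has a polynomial time approximation scheme (Wu et al. [19]).

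We prove that for no fixed $p\in(0,1)$ does the RPMST problem have such a scheme, unless P = NP. The best polynomial time ratio is then $1+\Theta(1-p)$, and it is at least $1.199$ for small fixed $p$. The contrast with the network design problem is explained by
$$\lambda=\sum_{i\in V}p_i,$$
the expected number of present nodes. We give an approximation scheme whenever $\lambda$ is bounded, together with evidence that its running time is close to optimal.

Section 2 places these results next to earlier work. Section 3 develops the properties of the expected length that we need. Section 4 contains the NP-hardness results and section 5 the algorithms. Section 6 gives running time lower bounds when few nodes are present, and section 7 lists what remains open.

## 2 Discussion of the Results and of Earlier Work

For the RPMST problem, where $\lambda=np$, the results are as follows. Here $\alpha>0$ is any constant, and SH is the Satisfiability Hypothesis, stated in section 6.

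| $\lambda$ | Achievable | Not achievable |
|---|---|---|
| constant | ratio $1+\varepsilon$ in time $n^{O(1/\varepsilon)}$ | ratio $1+\varepsilon$ in time $g(\varepsilon)n^{O(1)}$, unless FPT = W[1] |
| at least $(\log n)^\alpha$ | ratio $1+\varepsilon$ in time $n^{O(\lambda/\varepsilon)}$ | ratio $1+\beta(1-p)$ in polynomial time, under SH |
| at least $n^\alpha$ | ratio $1+O(1-p)$ in polynomial time | ratio $1+\beta(1-p)$ in polynomial time, unless P = NP |

In particular, assume P ≠ NP and let $p=1/\lceil n^\alpha\rceil$ with $\alpha>0$ rational. Then a polynomial time approximation scheme exists if and only if $\alpha\ge1$.

With probabilities 0 and 1 the PMST problem contains the Steiner tree problem, so inapproximability for unequal probabilities is immediate. We know of no earlier inapproximability result for the RPMST problem. Boria, Murat and Paschos [2] study other rules for adapting the tree to $S$, which give different objectives. The closest hardness result we know is the factor $1.278$ of Grandoni and Rothvoß [10] for single-sink rent-or-buy, which follows the covering argument of Guha and Khuller [11]. It concerns a different cost function.

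Our reductions use a graph of the same shape as the one in [1], with a new analysis that preserves gaps. The factor $1.199$ uses the set systems of Feige [8], in the form introduced by Feige, Lovász and Tetali [9]. Cardinal, Fiorini and Joret [5] previously applied those systems to another concave objective.

On the algorithmic side, Karger and Minkoff [13] gave a constant factor approximation for a rooted version of the problem. The scheme of [19] for the network design problem runs in time $n^{O(1/\varepsilon)}$, and Wu, Chao and Tang [18] extended it to node weights. These schemes treat the limit $\lambda\to0$. From them we take the idea of guessing a small skeleton of the optimal tree. We combine it with the standard device of replacing a concave cost by its tangents. Breitkopf et al. [3] recently studied exact parameterized algorithms for the network design problem. We know of no earlier proof that this problem has no efficient approximation scheme.

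All algorithms below are deterministic, and running times suppress a factor polynomial in the input length.

## 3 The Expected Length as a Concave Function

Suppose that all $p_i<1$ and $\lambda>0$. Define
$$w_i=-\ln(1-p_i),\qquad w(K)=\sum_{i\in K}w_i,\qquad W=w(V),\qquad a=1-\mathrm e^{-W}.$$
The number $a=\Pr\{S\neq\emptyset\}$ is rational. An edge of $T$ is paid for exactly when both of its sides contain a present node. If $K_e$ denotes either side, we obtain the formula of [1] in the form
$$E[L_T]=\sum_{e\in T}c(e)\,\psi(w(K_e)),\qquad \psi(y)=(1-\mathrm e^{-y})(1-\mathrm e^{y-W}).\tag{1}$$
For equal probabilities we put $x=1-p$. The factor of edge $e$ is then $\phi(|K_e|)$, where
$$\phi(t)=(1-x^t)(1-x^{n-t})=\psi(-t\ln x).$$
We use repeatedly that $1-\mathrm e^{-y}\ge y/(1+y)$ for $y\ge0$.

**Proposition 1**

1. The function $\psi$ is concave on $[0,W]$, symmetric about $W/2$ and increasing on $[0,W/2]$. Also $\psi(0)=0$, $\psi'(0)=a$ and $\psi'(W/2)=0$.
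2. On $[0,W]$ we have $\psi(y)\le a(1-\mathrm e^{-y})$. On $[0,W/2]$ we have $\psi(y)\ge\frac a2(1-\mathrm e^{-y})\ge ay/(2+W)$.
3. If $0\le y\le z\le W/2$, then $\psi(y)+a(z-y)\le\big(1+4(z-y)/a\big)\psi(z)$.
4. If $0\le B\le n-1$, then $2\phi(1+B/2)-\phi(1)-\phi(1+B)\ge x(1-x^{B/2})^2$.

**Proof:**

1. This follows from $\psi'(y)=\mathrm e^{-y}-\mathrm e^{y-W}$.
2. The factor $1-\mathrm e^{y-W}$ is at most $a$. For $y\le W/2$ it is at least $1-\mathrm e^{-W/2}\ge a/2$, and $1-\mathrm e^{-y}\ge y/(1+W/2)$.
3. Concavity gives $\psi(z)-\psi(y)\ge(z-y)\psi'(z)$. By part 2,
$$a-\psi'(z)=(1-\mathrm e^{-z})(1+\mathrm e^{z-W})\le2(1-\mathrm e^{-z})\le4\psi(z)/a.$$
4. The left side equals $(x+x^{n-1-B})(1-x^{B/2})^2$. •

In a rooted tree, $T_v$ denotes the set of descendants of $v$, including $v$. Every tree has a *centroid*, that is, a root $r$ such that $w(T_v)\le W/2$ for all $v\ne r$.

We next bound $\psi$ by linear functions. For $0\le s\le a$ let
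$$b(s)=\max_{0\le y\le W}\{\psi(y)-sy\}.$$
The function $b$ is nonnegative and nonincreasing, and $b(a)=0$. For $y\le W/2$, concavity gives
$$b(\psi'(y))+y\psi'(y)=\psi(y).\tag{2}$$

Let $d(u,v)$ be the distance in $G$, and fix a shortest path $P(u,v)$ for each pair of nodes. Consider a root $r$ and a list $\Lambda$ of triples $(u,v,s)$ with $u,v\in V$ and $0\le s\le a$. Let $s_e$ be the smallest $s$ among the triples with $e\in P(u,v)$, and let $s_e=a$ if there is no such triple. Let $d_\Lambda$ be the distance for the edge lengths $s_ec(e)$. Finally, let $T(r,\Lambda)$ be a shortest path tree from $r$ for these lengths.

**Proposition 2**

Every edge $e=(u,v)$ satisfies $d_\Lambda(u,v)\le a\,c(e)$, and every triple of $\Lambda$ satisfies $d_\Lambda(u,v)\le s\,d(u,v)$. Moreover,
$$E[L_{T(r,\Lambda)}]\le\sum_{(u,v,s)\in\Lambda}b(s)\,d(u,v)+\sum_{v\in V}w_v\,d_\Lambda(v,r).\tag{3}$$

**Proof:**

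The first two claims follow from the definition of $s_e$. Let $y_e$ be the weight below edge $e$ in $T(r,\Lambda)$, and substitute $\psi(y_e)\le b(s_e)+s_ey_e$ in (1). The terms $c(e)s_ey_e$ add up to the second sum in (3). A term $c(e)b(s_e)$ vanishes unless $s_e<a$. In that case we charge it to a triple attaining $s_e$. The total charge to $(u,v,s)$ is at most $b(s)d(u,v)$. •

## 4 The Complexity of Approximating the PMST Problem

We consider the following problem, and write OPT for its optimal value.

**The RPMST Problem (optimization version)**

*Instance:* A connected graph with unit costs and a rational number $p$, $0<p<1$.

*Objective:* Find a spanning tree $T$ minimizing $\sum_{e\in T}\phi(|K_e|)$.

### 4.1 From Set Systems to Trees

A *$(k,B)$-system* consists of a set $U$ of $kB$ elements and an indexed family $F$ of subsets of $U$. The members of $F$ have size at most $B$, and their union is $U$.

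The system is *exact* if some $k$ members cover $U$. These members then partition $U$. The system is *$\eta$-deficient* if any $k$ or fewer members cover at most $(1-\eta)|U|$ elements. Replacing every element by $j$ copies gives a $(k,jB)$-system, in which each subfamily covers the same fraction of the elements as before.

An *assignment* sends each element to a member containing it. We write $t_\sigma$ for the number of elements sent to $\sigma$.

For $n>|U|+|F|$ define a graph $H$ on $n$ nodes. It has a node $o$, a node for each member of $F$ and a node for each element of $U$. Each member is adjacent to $o$ and to its own elements. All remaining nodes are *pendant* nodes, adjacent only to $o$.

**Proposition 3**

1. For every assignment, $H$ has a spanning tree $T$ with
$$E[L_T]=(n-1-|F|)\,\phi(1)+\sum_{\sigma\in F}\phi(1+t_\sigma).$$
2. Let $g$ be nondecreasing with $g\le\phi$ on $[1,|U|+|F|]$. For every spanning tree $T$ of $H$ there is an assignment with
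$$E[L_T]\ge(n-1-|F|)\,g(1)+\sum_{\sigma\in F}g(1+t_\sigma).$$

**Proof:**

For part 1, join all members and pendant nodes to $o$, and join each element to its assigned member.

For part 2, root $T$ at $o$. The parent of an element is a member containing it, and this defines an assignment. Pendant nodes are children of $o$, so $1\le|T_v|\le|U|+|F|$ for all $v\ne o$. The edge above $v$ therefore contributes at least $g(|T_v|)$. It remains to note that $|T_\sigma|\ge1+t_\sigma$ for each member $\sigma$. •

**Proposition 4**

Suppose we are given a $(k,B_0)$-system $(U_0,F)$, an integer $n\ge4\max(|U_0|,|F|)$ and a rational $p\in(0,1)$ with $\lambda=np\le32k$. In time polynomial in $n$ and the length of $p$, we can construct an RPMST instance on $n$ nodes and a rational $Y>0$ with the following properties. If the system is exact, then $\mathrm{OPT}\le Y$. If it is $\eta$-deficient for some $\eta>0$, then
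$$\mathrm{OPT}>\Big(1+\frac{\eta(1-p)(1+\lambda)}{10^4\,k}\Big)Y.\tag{4}$$

**Proof:**

Replace each element by $\lfloor n/(4|U_0|)\rfloor$ copies. This gives a $(k,B)$-system with $n/8\le kB\le n/4$. Construct $H$ from it.

We have $|U|+|F|\le n/2$, so Proposition 3 applies with $g=\phi$. Putting $f(t)=\phi(1+t)-\phi(1)$, we get
$$\mathrm{OPT}=(n-1)\phi(1)+\min\sum_\sigma f(t_\sigma),$$
where the minimum is over all assignments. Define $Y=(n-1)\phi(1)+kf(B)$. An exact system has $\mathrm{OPT}\le Y$.

Now let the system be $\eta$-deficient. We claim that every assignment satisfies
$$\sum_\sigma\min(t_\sigma,B-t_\sigma)\ge\eta kB.\tag{5}$$
Call a member heavy if $t_\sigma>B/2$. If there are at least $k$ heavy members, then any $k$ of them have $\sum(B-t_\sigma)\ge\eta kB$. If there are fewer, then at least $\eta kB$ elements are assigned to members that are not heavy. In both cases (5) follows.

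The function $D(t)=f(t)-tf(B)/B$ is concave and vanishes at $0$ and $B$. Hence
$$D(t)\ge\frac2B\min(t,B-t)\,D(B/2)\qquad(0\le t\le B).$$
By Proposition 1, part 4, $2D(B/2)\ge x(1-x^{B/2})^2$. Since $\sum t_\sigma=kB$, we have $\sum f(t_\sigma)=kf(B)+\sum D(t_\sigma)$. Thus (5) gives
$$\mathrm{OPT}-Y\ge\eta k\,x\,(1-x^{B/2})^2.$$

It remains to estimate the two sides. From $pB/2\ge\lambda/(16k)$ we obtain
$$1-x^{B/2}\ge1-\mathrm e^{-\lambda/(16k)}\ge\frac{\lambda}{16k+\lambda}\ge\frac{\lambda}{48k}.$$
Concavity of $\phi$ gives $f(B)\le B\phi(1)$. Also $\phi(1)=p(1-x^{n-1})\le p\min(1,\lambda)$. Therefore
$$Y\le2n\phi(1)\le\frac{4\lambda^2}{1+\lambda}.$$
Together these give $(\mathrm{OPT}-Y)/Y\ge\eta x(1+\lambda)/(9216k)$, which implies (4). •

### 4.2 Hardness for Every Fixed Probability

A *3CNF-5 formula* has three distinct variables in each clause and five occurrences of each variable. We use Dinur's PCP theorem of quasi-linear size [6], followed by the linear size reductions of Papadimitriou and Yannakakis [15] and Feige [8]. Together they give the following statement.

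> There are a constant $\eta_0>0$ and a polynomial time algorithm that transforms a CNF formula of length $L$ into a 3CNF-5 formula with $m\le L(\log L)^{O(1)}$ clauses. If the input is satisfiable, so is the output. Otherwise every truth assignment violates at least $\eta_0m$ clauses of the output.

We call the output a *gap formula*. In reductions we may assume that $m$ is large, since formulas of bounded size can be decided by enumeration. The next proposition uses the familiar technique of merging many small choices into one large choice.

**Proposition 5**

Given a gap formula with $m$ clauses and positive integers $k,q$ with $kq\ge2m$, we can construct a $(k,6q)$-system with at most $k7^q$ members, in time polynomial in $k7^q$. The system is exact if the formula is satisfiable, and $(\eta_0/96)$-deficient otherwise.

**Proof:**

Let $N=kq$. The formula has $8m/5$ clauses and variables in total. Take as many disjoint copies of it as possible while keeping this total at most $N$. The resulting formula has $m'$ clauses, with $N/2\le8m'/5\le N$.

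For each occurrence of a variable $v$ in a clause $C$, create two elements $(C,v,0)$ and $(C,v,1)$. We form $N$ *blocks*. Each block has some private elements and at most seven *small sets* of size 6.

- A clause $C$ is a block with three private elements. For each truth assignment $\tau$ to its variables that satisfies $C$, it has a small set consisting of the private elements and the three elements $(C,v,\tau(v))$.
- A variable $v$ is a block with one private element. For each value $i\in\{0,1\}$, it has a small set consisting of the private element and the five elements $(C,v,1-i)$.
- Each remaining block has six private elements, which form its only small set.

There are $6N$ elements, and each lies in a small set. A satisfying truth assignment selects one small set from each block, and the selected sets partition the elements.

Suppose the formula is unsatisfiable, and consider a family of pairwise disjoint small sets. It contains at most one set from each block. Say that it misses $\mu$ blocks. Its variable sets define a truth assignment, which we complete arbitrarily. If the blocks of a clause and of its three variables are all represented, then disjointness forces their values to agree, so the clause is satisfied. Hence at most $5\mu$ clauses are violated, and
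$$\mu\ge\eta_0m'/5\ge\eta_0N/16.$$

Now list any $N$ or fewer small sets. Those disjoint from all their predecessors are pairwise disjoint. Each of the others adds at most five new elements. The list therefore covers at most
$$5N+(1-\eta_0/16)N=(1-\eta_0/96)\,6N$$
elements.

Finally, divide the blocks into $k$ groups of $q$. A member of $F$ is the union of one small set from each block of one group. For a satisfiable formula the system is exact. Any $k$ members are made up of at most $N$ small sets, which proves the other claim. •

We fix a positive rational constant $\beta\le\eta_0/(96\cdot10^4)$. Since $6q\le7^q$, Propositions 4 and 5 can be combined whenever
$$kq\ge2m,\qquad n\ge4k7^q,\qquad np\le32k.\tag{6}$$
Under (6), a satisfiable formula gives $\mathrm{OPT}\le Y$, and an unsatisfiable one gives
$$\mathrm{OPT}>\big(1+\beta(1-p)(1+\lambda)/k\big)\,Y.\tag{7}$$

**Theorem 6**

For every fixed rational $p\in(0,1)$, it is NP-hard to approximate the RPMST problem within a factor $1+\beta(1-p)$.

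The same holds if $p=p(n)\in(0,1)$ is a rational number computable in time polynomial in $n$, and $np(n)\ge n^\alpha$ for some constant $\alpha>0$ and all large $n$.

**Proof:**

The first statement is a special case of the second. Given a gap formula, take $n=(64m)^{\lceil1/\alpha\rceil}$, so that $\lambda\ge64m$. Take $k=\lceil\lambda/32\rceil$ and $q=1$.

Then $kq\ge2m$ and $\lambda\le32k$. Also $28k\le28(n/32+1)\le n$ once $n\ge224$. So (6) holds, and the reduction takes polynomial time. Since $k\le1+\lambda$, the factor in (7) is at least $1+\beta(1-p)$. •

### 4.3 An Explicit Factor for Small Probabilities

The next proposition is essentially due to [8] and [9]. We include the proof because a fixed $p$ requires the parameters $B_0$ and $Q$ to be constants.

We use the following consequence of the PCP theorem and Raz's parallel repetition theorem [16]; see [8].

> For every $\delta>0$ there are finite alphabets $\Sigma,\Sigma'$ and integers $\Delta,\Delta'$ for which the following problem is NP-hard. The input is a simple bipartite graph with left degree $\Delta$ and right degree $\Delta'$, and a surjection $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling satisfies $e$ if $\pi_e$ maps the label of its left end to the label of its right end. One must distinguish whether some labeling satisfies all edges, or no labeling satisfies more than a fraction $\delta$ of them.

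**Proposition 7**

For every $\xi\in(0,1)$ there are integers $B_0,Q$ such that it is NP-hard to distinguish the following two kinds of $(k,B_0)$-systems with $Qk$ members:

1. exact systems;
2. systems in which, for every $j$, any $j$ members cover at most $(1-\mathrm e^{-j/k}+\xi)|U|$ elements.

**Proof:**

Let $C=\ln(1/\xi)$. Choose $h\ge2$ such that $(1-1/h)^{h\theta}\ge\mathrm e^{-\theta}-\xi/2$ for $0\le\theta\le C$. Then choose $M$, and after it $\delta$, such that
$$h^2(2C/M+M^2\delta)\le\xi/2.$$
Take a labeling instance for this $\delta$, with $k$ left nodes.

An element is a tuple $(v,e_1,\dots,e_h,z)$. Here $v$ is a right node, the $e_i$ are edges at $v$ with repetitions allowed, and $z:\Sigma'\to\{1,\dots,h\}$. Let $u_i$ be the left end of $e_i$.

There is a member $(u,\tau)$ for each left node $u$ and each $\tau\in\Sigma$. It contains the element above if, for some $i$,
$$u_i=u\quad\text{and}\quad z(\pi_{e_i}(\tau))=i.$$
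For a uniformly random element, these $h$ events have probability $1/(kh)$ each. They are disjoint because the graph is simple. So every member has size $|U|/k=\Delta\Delta'^{\,h-1}h^{|\Sigma'|}$. We take this number as $B_0$, and $Q=|\Sigma|$. The members cover $U$ because the maps $\pi_e$ are onto.

Suppose a labeling satisfies all edges. Then the $k$ members given by its left labels cover $U$: for each element, use the index $i$ to which $z$ sends the label of $v$.

Suppose instead that no labeling satisfies more than a fraction $\delta$. Consider $\theta k$ members. We may assume $\theta\le C$, since otherwise the bound is trivial. Let $A(u)$ be the set of labels chosen at $u$. For a random element, put $A_i=\pi_{e_i}(A(u_i))$. Each $u_i$ is uniformly distributed, so $E|A(u_i)|=\theta$.

Give each left node $u$ a random label from $A(u)$, or an arbitrary label if $A(u)$ is empty. Give each right node the projected label of a random neighbor. The expected fraction of satisfied edges is at least
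$$M^{-2}\Pr\{A_1\cap A_2\ne\emptyset,\ |A(u_1)|\le M,\ |A(u_2)|\le M\}.$$
With Markov's inequality this gives $\Pr\{A_1\cap A_2\ne\emptyset\}\le M^2\delta+2C/M$. Hence the sets $A_i$ are pairwise disjoint with probability at least $1-\xi/2$.

When they are disjoint, the probability over $z$ that the element is uncovered is
$$(1-1/h)^{\sum|A_i|}\ge(1-1/h)^{\sum|A(u_i)|}.$$
By Jensen's inequality, the uncovered fraction is at least $(1-1/h)^{h\theta}-\xi/2\ge\mathrm e^{-\theta}-\xi$. •

**Theorem 8**

There is $p_0>0$ such that, for every fixed rational $p\in(0,p_0)$, it is NP-hard to approximate the RPMST problem within a factor $1.199$.

**Proof:**

Fix a small $\xi$ and take a system from Proposition 7. Let $w=-\ln x$, and replace each element by $\lceil5/(wB_0)\rceil$ copies. Let $B$ be the new size of the members, and put $\gamma=wB$. As $p\to0$, both $\gamma$ and $pB$ tend to 5.

Construct $H$ with exactly $k$ pendant nodes, so that $n-1=k(1+Q+B)$. We may assume that $x^k\le\xi$, because the other instances have bounded size.

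Suppose the system is exact. We use $\phi(1+t)\le p+1-x^t$ and $pB\le\gamma$ in Proposition 3, part 1, and obtain
$$\mathrm{OPT}\le k\big[(1+Q)p+\gamma+1-\mathrm e^{-\gamma}\big].\tag{8}$$

Suppose the system is of the second kind. For $t\le|U|+|F|$ we have $n-t>k$. So Proposition 3, part 2, applies with $g(t)=(1-\xi)(1-x^t)$. It gives an assignment for which, with $y_\sigma=wt_\sigma$,
$$\mathrm{OPT}\ge(1-\xi)\Big[kpB+\sum_\sigma(1-\mathrm e^{-y_\sigma})\Big].\tag{9}$$

Fix $s>0$, and let $\theta k$ be the number of members with $y_\sigma>s$. The other members receive at least $(\mathrm e^{-\theta}-\xi)kB$ elements. Therefore
$$\frac1k\sum_\sigma\min(y_\sigma,s)\ \ge\ \theta s+\gamma\mathrm e^{-\theta}-\gamma\xi\ \ge\ \int_0^\infty\min(\gamma\mathrm e^{-\tau},s)\,d\tau-\gamma\xi.$$
Multiply by $\mathrm e^{-s}$ and integrate over $s$, using $\int_0^\infty\min(y,s)\mathrm e^{-s}ds=1-\mathrm e^{-y}$. This yields
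$$\frac1k\sum_\sigma(1-\mathrm e^{-y_\sigma})\ge I(\gamma)-\gamma\xi,\qquad I(\gamma)=\int_0^\gamma\frac{1-\mathrm e^{-u}}u\,du.$$

The resulting ratio between the bounds (9) and (8) does not depend on $k$. Letting first $p\to0$ and then $\xi\to0$, it tends to $(5+I(5))/(6-\mathrm e^{-5})$.

The standard identity $I(5)=\ln5+\gamma_E+\int_5^\infty\mathrm e^{-u}u^{-1}du$, where $\gamma_E$ is Euler's constant, shows that $I(5)>2.1866$. The limit therefore exceeds $7.1866/5.9933>1.199$. It suffices to fix $\xi$, and then $p_0$, small enough. •

### 4.4 Complete Graphs

In [1] the problem is also shown to be NP-complete on complete graphs, by giving the added edges a prohibitive cost. Our bounds hold even under the triangle inequality.

**Theorem 9**

Theorems 6 and 8 remain true for complete graphs whose costs lie in $\{1,2,3,4\}$ and satisfy the triangle inequality.

**Proof:**

The graph $H$ has diameter at most 4. Give each pair of nodes its distance in $H$ as cost. We show that the optimum does not change. It clearly does not increase.

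Let $T$ be a spanning tree of the complete graph, rooted at a centroid $r$. For each $v\ne r$, with parent $v^+$, put the triple $(v,v^+,\psi'(w(T_v)))$ in $\Lambda$. Bound $d_\Lambda(v,r)$ by following the path in $T$. Then (2) and (3) show that the spanning tree $T(r,\Lambda)$ of $H$ has expected length at most
$$\sum_{v\ne r}d(v,v^+)\,\psi(w(T_v))=E[L_T].\ \bullet$$

## 5 Approximation Algorithms for the PMST Problem

In this section the costs and probabilities are arbitrary. The case $\lambda=0$ is trivial.

We first remove probabilities equal to 1. Suppose every $p_i$ is multiplied by $1-\theta$. This amounts to discarding each present node independently with probability $\theta$. The probability that a given set contains a present node is then multiplied by a number in $[1-\theta,1]$. Consequently,
$$\text{each }E[L_T]\text{ is multiplied by a number in }[(1-\theta)^2,1].\tag{10}$$

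### 5.1 The Order $1-p$ Is Best Possible

The following is an easy consequence of [1] and [13].

**Proposition 10**

The PMST problem has a polynomial time constant factor approximation. For equal probabilities $p$, a ratio $1+O(1-p)$ is achievable in polynomial time, with an absolute implied constant.

**Proof:**

By (10) we may assume that all $p_i<1$. Karger and Minkoff [13] give a constant factor approximation for the following problem. Given a root $r$, choose a path from each node to $r$ so as to minimize $\sum_ec(e)(1-\mathrm e^{-y_e})$, where $y_e$ is the weight of the nodes whose paths use $e$.

The paths may be taken to form a spanning tree. Indeed, the tangents of $1-\mathrm e^{-y}$ at the points $y_e$ show that a shortest path tree for the lengths $c(e)\mathrm e^{-y_e}$ costs no more.

Write $M_r(T)$ for the value of this objective on a tree $T$. By Proposition 1, part 2, $E[L_T]\le aM_r(T)$ for every $r$, and $E[L_T]\ge\frac a2M_r(T)$ if $r$ is a centroid. Trying all roots therefore loses only a further factor 2.

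For equal probabilities, $\phi(1)\le\phi(t)\le\phi(1)/p$ whenever $1\le t\le n-1$. So the MST has ratio at most $1/p$, as noted in [1]. Use the MST when $p\ge1/2$, and the constant factor algorithm otherwise. •

### 5.2 An Approximation Scheme

**Theorem 11**

For arbitrary nonnegative costs, arbitrary independent presence probabilities and $0<\varepsilon\le1$, a spanning tree with $E[L_T]\le(1+\varepsilon)\mathrm{OPT}$ can be computed in time $n^{O((1+\lambda)/\varepsilon)}$.

**Proof:**

Let $\theta=\varepsilon/8$. The algorithm is as follows.

1. Multiply every $p_i$ by $1-\theta$. From now on $\lambda$, $W$, $a$ and $E[L_T]$ refer to the new probabilities.
2. Put $k=\lfloor10(1+\lambda)/\theta\rfloor$ and $N=\lceil(2+\lambda/\theta)/\theta\rceil$. If $k\ge n$, examine all spanning trees and return the best.
3. Otherwise compute $T(r,\Lambda)$ for every root $r$ and every list $\Lambda$ of at most $k$ triples with $s\in\{0,a/N,2a/N,\dots,a\}$. Return the tree of least expected length.

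Step 2 examines at most $n^k$ trees. In step 3 we have $N\le k^2<n^2$, so there are $n^{O(k)}$ lists. All computations are rational, since the weights $w_i$ appear only in the analysis.

Let $T$ be an optimal tree for the new probabilities, rooted at a centroid $r$. We exhibit a list for which
$$E[L_{T(r,\Lambda)}]\le(1+\theta)^2E[L_T].\tag{11}$$
By (10), the ratio for the original instance is then at most $(1+\theta)^2/(1-\theta)^2\le1+\varepsilon$.

*The skeleton.* Put $\delta=\theta a/4$, and process the nodes from the leaves to the root. When $v$ is processed, let $R(v)$ be $T_v$ minus the subtrees of the nodes already marked. Mark $v$ if $w(R(v))>\delta$.

The sets $R(v)$ of the marked nodes are disjoint, and each satisfies
$$\sum_{i\in R(v)}p_i\ge1-\mathrm e^{-\delta}\ge\frac{\delta}{1+\delta}.$$
Since $W\ge\lambda$, we have $a\ge\lambda/(1+\lambda)$. The number of marked nodes is therefore at most $\lambda(1+1/\delta)\le5(1+\lambda)/\theta$.

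Let $M$ consist of $r$, the marked nodes and their lowest common ancestors. Taking lowest common ancestors at most doubles the number of nodes, so $|M-\{r\}|\le k$. For $u\in M-\{r\}$, let $u^+$ be its nearest proper ancestor in $M$, and let $Q_u$ be the path in $T$ from $u$ to $u^+$.

Consider the edge $e$ above a node $v$, and put $z_e=w(T_v)$. There are two cases.

- If $T_v$ contains no node of $M$, put $y_e=0$. The edge lies on no path $Q_u$. Since $v$ is unmarked and $R(v)=T_v$, we have $z_e\le\delta$.
- Otherwise $T_v$ has a unique highest node $u$ of $M$, because $M$ is closed under lowest common ancestors. The edge lies on $Q_u$ and on no other such path. Put $y_e=w(T_u)$. Either $u=v$, or $v$ is unmarked and $T_v-T_u\subseteq R(v)$.

In both cases $0\le z_e-y_e\le\delta$. Also $z_e\le W/2$. Proposition 1, part 3, now gives
$$\psi(y_e)+a(z_e-y_e)\le(1+\theta)\psi(z_e).\tag{12}$$

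*The list.* For $u\in M-\{r\}$ put $y_u=w(T_u)$, and let $s_u$ be the least multiple of $a/N$ that is at least $\psi'(y_u)$. Let $\Lambda$ consist of the triples $(u,u^+,s_u)$.

After step 1, $w_i\le p_i/(1-p_i)\le p_i/\theta$. Hence $W\le\lambda/\theta$ and $N\ge(2+W)/\theta$. By (2), the monotonicity of $b$ and Proposition 1, part 2,
$$b(s_u)+s_uy_u\le\psi(y_u)+ay_u/N\le(1+\theta)\psi(y_u).\tag{13}$$

*The cost.* To bound $d_\Lambda(v,r)$, follow $T$ from $v$ up to the first node of $M$, which may be $v$ itself. From there on, go from each $u$ to $u^+$ along $P(u,u^+)$.

The weight routed along $P(u,u^+)$ is $y_u$. The weight that uses an edge $e$ of $T$ before reaching $M$ is $z_e-y_e$. Proposition 2 therefore gives
$$E[L_{T(r,\Lambda)}]\le\sum_{u\in M-\{r\}}\big(b(s_u)+s_uy_u\big)\,d(u,u^+)+\sum_{e\in T}a\,c(e)(z_e-y_e).$$
We apply (13) and $d(u,u^+)\le\sum_{e\in Q_u}c(e)$, and then (12). The right side is at most
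$$(1+\theta)\sum_{e\in T}c(e)\big[\psi(y_e)+a(z_e-y_e)\big]\le(1+\theta)^2\sum_{e\in T}c(e)\psi(z_e).$$
This is (11). •

## 6 The Case of Few Present Nodes

For bounded $\lambda$, Theorem 11 is a polynomial time approximation scheme. We now ask how far its running time can be reduced.

### 6.1 The Exponent of the Scheme

The *Satisfiability Hypothesis* (SH), which goes back to Stearns and Hunt [17], asserts the following. For no $\delta>0$ can satisfiability of CNF formulas of length $L$ be decided in time $O(2^{L^{1-\delta}})$. We do not assume the stronger Exponential Time Hypothesis, whose refutation was reported in 2026. Brunner et al. [4] discuss SH as its replacement, including its use with Dinur's theorem.

**Theorem 12**

Assume SH, and fix $0<\delta<1$ and $C\ge1$.

1. No algorithm approximates the RPMST problem within $1+\beta/2$ in time $2^{O((1+\lambda)^C)}\,n^{O((1+\lambda)^{1-\delta})}$.
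2. Fix a rational $\lambda>0$. No algorithm, given $\varepsilon$, approximates the RPMST problem with $p=\lambda/n$ within $1+\varepsilon$ in time $2^{O(\varepsilon^{-C})}\,n^{O((1/\varepsilon)^{1-\delta})}$.
3. Let $p(n)\in(0,1)$ be rational and computable in time polynomial in $n$. Suppose $np(n)\ge(\log n)^\alpha$ for some $\alpha>0$ and all large $n$. Then no polynomial time algorithm approximates the RPMST problem with $p=p(n)$ within $1+\beta(1-p)$.

**Proof:**

In each case we decide gap formulas in time $2^{O(m^{\rho})}$ for some constant $\rho<1$. This contradicts SH, because $m\le L(\log L)^{O(1)}$.

For parts 1 and 2, take
$$k=\lceil m^{1/(2C)}\rceil,\qquad q=\lceil2m/k\rceil,\qquad n=4k7^q.$$
Then $\log n=O(m/k)$. In part 1 take $p=k/n$, so that $\lambda=k$. In part 2 take $p=\lambda/n$ and $\varepsilon=\beta/(2k)$. For large $m$, condition (6) holds and $p\le1/2$.

The factor in (7) is at least $1+\beta/2$ in part 1, and at least $1+\varepsilon$ in part 2. Evaluating the tree returned by the algorithm therefore decides the formula. The total time is
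$$2^{O(k^C+m/k^\delta)}=2^{O(m^{1-\delta/(2C)})}.$$

For part 3 we may assume $\alpha\le1$. Choose $n$ with $\log_2n=\lceil m^{1/(1+\alpha/2)}\rceil$, and take $k=\lceil\lambda/32\rceil$ and $q=\lceil2m/k\rceil$.

If $q=1$, then $28k\le n$ as in Theorem 6. Otherwise $k<2m$ and $q=O((\log n)^{1-\alpha/2})$, so $4k7^q=n^{o(1)}\le n$. Thus (6) holds, and the factor in (7) is at least $1+\beta(1-p)$. The total time is $n^{O(1)}=2^{O(m^{1/(1+\alpha/2)})}$. •

### 6.2 Efficient Approximation Schemes

An approximation scheme is *efficient* if it runs in time $g(\varepsilon)n^{O(1)}$ for some computable function $g$. We reduce from the problem of deciding whether a graph has a clique of size $K$, which is W[1]-complete with parameter $K$ (Downey and Fellows [7]). The use of a code to check consistency is in the spirit of Karthik, Laekhanukit and Manurangsi [14].

**Theorem 13**

Fix a rational $\lambda>0$. Unless FPT = W[1], the RPMST problem with $p=\lambda/n$ has no efficient approximation scheme.

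**Proof:**

Consider a clique instance with at least one edge. We may assume $K\ge\max(3,\lambda)$. After adding isolated nodes, its node set is $\mathbb F_2^\ell$. Put $Z=2^\ell$.

Create the elements $(i,j,z,t)$ for distinct $i,j\in\{1,\dots,K\}$, $z\in\mathbb F_2^\ell$ and $t\in\mathbb F_2$. The members form $k=K+\binom K2$ blocks.

- Block $i$ has $Z$ private elements. For each node $v$ it has a member consisting of these and all elements $(i,j,z,1+\langle v,z\rangle)$.
- Block $(i,j)$, with $i<j$, has $(K-2)Z$ private elements. For each ordered pair $(u,v)$ of adjacent nodes it has a member consisting of these and all elements $(i,j,z,\langle u,z\rangle)$ and $(j,i,z,\langle v,z\rangle)$.

This is a $(k,KZ)$-system of polynomial size. A clique of size $K$ gives an exact cover.

Conversely, suppose at most $k$ members leave fewer than $Z/2$ elements uncovered. Because of the private elements, there is exactly one member from each block. Let $v_i$ be the node chosen in block $i$, and let $(u,v)$ be the pair chosen in block $(i,j)$.

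If $u\ne v_i$, then $\langle u,z\rangle\ne\langle v_i,z\rangle$ for half of all $z$. This leaves $Z/2$ elements $(i,j,z,t)$ uncovered, a contradiction. So $u=v_i$, and likewise $v=v_j$. The nodes $v_i$ therefore form a clique of size $K$. Hence, if there is no such clique, the system is $1/(2Kk)$-deficient.

Apply Proposition 4 with $n=4\max(|U|,|F|)$. Then $\lambda\le k$ and $p\le1/2$. The factor in (4) is at least $1+\varepsilon$ for $\varepsilon=1/(4\cdot10^4Kk^2)$. Since $\varepsilon$ depends only on $K$, an efficient scheme would put the clique problem in FPT. •

### 6.3 The Network Design Problem

With unit costs, the network design problem asks for a spanning tree minimizing $\sum_{e\in T}|K_e|(n-|K_e|)$. This is the sum of all pairwise distances in $T$.

**Theorem 14**

Consider the network design problem with unit costs. Unless FPT = W[1], it has no efficient approximation scheme. Under SH, it has no approximation scheme with running time $2^{O(\varepsilon^{-C})}n^{O((1/\varepsilon)^{1-\delta})}$, for any fixed $C\ge1$ and $0<\delta<1$.

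**Proof:**

For integers $t\ge0$ we have $pt(1-pt/2)\le1-x^t\le pt$. Hence, for $\lambda<1$,
$$(1-\lambda)\,p^2t(n-t)\le\phi(t)\le p^2t(n-t).$$
With $\lambda=\varepsilon/3$, a $(1+\varepsilon/3)$-approximate tree for the network design problem thus has ratio at most $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$ for the RPMST problem.

In the proofs of Theorem 12, part 2, and Theorem 13, the graph and the value of $\varepsilon$ are the same for every $\lambda\in(0,1]$. We may therefore run those reductions with $\lambda=\varepsilon/3$. •

Under SH, the exponent $O(1/\varepsilon)$ of Wu et al. [19] is thus optimal up to a factor $(1/\varepsilon)^{o(1)}$.

## 7 Some Concluding Remarks

The restricted problem that Bertsimas proved NP-complete is also NP-hard to approximate, for every fixed $p$. Unless P = NP, the unavoidable relative error is of order $1-p$. The existence of an approximation scheme depends on the expected number of present nodes, rather than on $p$ alone.

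Two questions remain open. First, we have not determined the exact approximation threshold for small fixed $p$. It lies between $1.199$ and the constant of Proposition 10. Second, we do not know whether a polynomial time scheme exists when $\lambda$ tends to infinity more slowly than every positive power of $\log n$. By Proposition 4, a negative answer would be expected to follow from parameterized hardness of separating exact $(k,B)$-systems from $\eta$-deficient ones, with parameter $k$ and constant $\eta$.
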